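# Channel-Independent Rate Splitting in Multiaccess Systems with Polymatroid Capacity Region

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed and independent inputs, the rate region of a memoryless multiaccess channel is a polymatroid. Its fairest rate-vector is usually not a corner point, so successive decoding reaches it only after the users are split into several codewords. Two codewords per user suffice if the splitting is tuned to the channel. This paper determines how many are needed if only the receiver knows the channel.

The receiver decodes one codeword at a time and treats the undecoded ones as memoryless noise. A scheme is called $\varepsilon$-universal for a rate-vector $\mathbf x$ if it carries $\mathbf x/(1+\varepsilon)$ over every channel whose polymatroid contains $\mathbf x$. For $a\ge2$ users and $0<\varepsilon\le1$, the required number of codewords per user, in the worst case over the input distributions and $\mathbf x$, is shown to be $\Theta(\varepsilon^{-2}\ln a)$. As $a\to\infty$, uniformly for bounded $\varepsilon$, this number is

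$$
(1+o(1))\,\frac{\ln a}{\varepsilon-\ln(1+\varepsilon)} .
$$

It is attained by giving each code symbol a random delay and decoding in a greedy order. The matching lower bound covers all symbol-by-symbol combinations of time-sharing, superposition and rate-splitting, and it already holds for binary inputs and equal rates.

## I. Introduction

Users who share a channel need rates that are both efficient and fair, and they need a receiver of moderate complexity. The standard such receiver is successive decoding, which uses only single-user decoders. For a multiaccess channel with $a$ users and fixed independent inputs, the rate region is a polymatroid [2], and the $a!$ decoding orders give its corner points. A corner point can be very unfair.

In [1], Maddah-Ali, Mobasher and Khandani study this conflict in two settings. If the system is confined to corner points, a greedy rule finds the one with the largest minimum rate. If it is not, a recursion finds the fairest point of the sum-capacity facet, which is the lexicographically optimal base of [3]. That point is then realized by time-sharing or rate-splitting. By [4]–[6], two codewords per user are enough for this purpose.

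These constructions compute the splitting from the channel. They do not apply when the transmitters do not know the channel, or when one transmission must be decoded by many receivers. Joint decoding has no such difficulty, since a random code works on any channel whose region contains its rate-vector in the interior. It is natural to ask whether successive decoding can have the same property, and at what cost.

Several works bear on this question. In [7], the users split their rates without coordination, but the design is for a given channel. In [8], the number of messages needed by successive decoding is studied for a given two-user deterministic interference channel. In [9], it is proved that no finite rate-splitting exactly attains the joint-decoding region of a certain two-user interference channel. The same paper approaches that region by sliding-window superposition, with layers tuned to the two receivers. In [10], polar codes are constructed for any finite network. They depend on the channels, and their length grows with the number of receivers. In [11], density evolution indicates that spatially coupled codes with joint iterative decoding are nearly universal for the two-user Gaussian channel.

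This article gives a successive decoding scheme that works for all memoryless channels at once, and shows that its number of codewords is asymptotically optimal. Let $B^*(a,\varepsilon)$ be the least number of codewords per user that always suffices to carry $\mathbf x/(1+\varepsilon)$ over every channel whose polymatroid contains $\mathbf x$. Here the codewords are combined symbol by symbol, the receiver knows the channel, and undecoded codewords are treated as memoryless noise. We prove that

$$
\frac{\ln a}{1000\,\varepsilon^2}\le B^*(a,\varepsilon)\le\left\lceil\frac{12\ln(1+2a)}{\varepsilon^2}\right\rceil
\qquad(a\ge2,\ 0<\varepsilon\le1).
$$

We also prove that $B^*(a,\varepsilon)$ is asymptotic to $\ln a/(\varepsilon-\ln(1+\varepsilon))$ as $a\to\infty$, uniformly for bounded $\varepsilon$. For many users, half of the fair rate therefore costs about $3.26\ln a$ codewords per user in the worst case. A small loss $\varepsilon$ costs about $2\varepsilon^{-2}\ln a$.

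The proofs use several known ideas. Staggered codewords, and decoding that advances from a known boundary, appear in [9] and [11]–[13]. Ordering players by independent random times goes back to Owen [14]. The multiplicative stability of exponential perturbations is used in online learning by Kalai and Vempala [15]. The lower bound lets the channel follow a martingale, in the spirit of the splitting arguments of Aumann and Maschler [16].

Section II defines the schemes under study. Section III constructs the universal scheme. Section IV proves the lower bound and evaluates $B^*(a,\varepsilon)$.

*Notation:* The set of users is $E=\{1,\dots,a\}$. For a vector $\mathbf x$, we write $\mathbf x(S)=\sum_{i\in S}x_i$. For random variables, $X_S=(X_i)_{i\in S}$. Rates are in bits, $\ln$ is the natural logarithm, and all mutual informations are assumed finite. For $z>0$, let

$$
h(z)=z-\ln(1+z)=z^2\int_0^1\frac{u\,du}{1+uz}.
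$$

The integral shows that

$$
\frac{z^2}{2(1+z)}\le h(z)\le\frac{z^2}{2},
\qquad h(\lambda z)\le\lambda^2h(z)\quad\text{for }\lambda\ge1. \tag{1}
$$

## II. Preliminaries

### A. Polymatroid Structure

A set function $f:2^E\to\mathbb R_+$ is a *rank function* if it is nondecreasing and submodular, with $f(\emptyset)=0$. It defines the polymatroid

$$
\mathcal B(f,E)=\{\mathbf x\in\mathbb R_+^a:\ \mathbf x(S)\le f(S)\ \text{ for all }S\subseteq E\}.
$$

For $i\notin S$, put $f(i\,|\,S)=f(S\cup\{i\})-f(S)$. This quantity lies in $[0,f(\{i\})]$ and does not increase when $S$ grows. An ordering of $E$ gives a corner point, whose $i$th entry is $f(i\,|\,S)$ with $S$ the set of predecessors of $i$.

Fix independent inputs $X_i\sim p_i$. A memoryless multiaccess channel $W$ with output $Y$ then has the rank function [2]

$$
f_W(S)=I(X_S;Y\,|\,X_{E-S}).
$$

Its max-min rate is $\min_{S\ne\emptyset}f_W(S)/|S|$ [1, Lemma 2].

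### B. Layered Schemes and Polymatroid Structure

*Definition:* Let $V=E\times\{1,\dots,B\}$. A *layered scheme with $B$ codewords per user* consists of:

- a time-sharing variable $Q$, known to all terminals;
- layers $U_v$, $v\in V$, which are independent given $Q$;
- for each user $i$, a map that produces the input $X_i$ from $(Q,U_{i,1},\dots,U_{i,B})$;
- a rate $R_v\ge0$ for each layer.

Each layer carries its own random codeword, and the maps are applied symbol by symbol. The rate of user $i$ is $\sum_mR_{i,m}$. The alphabets of $Q$ and of the layers are arbitrary.

This definition includes time-sharing and the splittings of [4]–[7]. With $Q$ containing the block index, it also includes the sliding-window schemes of [9].

The layers act as virtual users. On a given channel they have the rank function

$$
F(T)=I(U_T;Y\,|\,U_{V-T},Q),\qquad T\subseteq V.
$$

For $v\in T$, the chain rule gives

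$$
\Delta(v,T):=F(T)-F(T-\{v\})=I(U_v;Y\,|\,U_{V-T},Q). \tag{2}
$$

This is the rate available to layer $v$ when the layers outside $T$ are known and the rest of $T$ is treated as noise.

The scheme is *decodable* on the channel if its layers can be listed as $v_1,\dots,v_{aB}$ so that

$$
R_{v_j}\le\Delta\big(v_j,\{v_j,\dots,v_{aB}\}\big)\qquad\text{for all }j.
$$

Equivalently, a corner point of $\mathcal B(F,V)$ dominates the layer rates. The single-user coding theorem then gives reliable successive decoding after an arbitrarily small reduction of the rates. Decoders that exploit the code structure of undecoded layers are outside this definition.

The following lemma is the principle behind the greedy rule of [1].

**Lemma 1.** *A layered scheme is decodable on a channel if and only if every nonempty $T\subseteq V$ contains a layer $v$ with $\Delta(v,T)\ge R_v$.*

*Proof.* If the condition holds, start from $T=V$ and repeatedly remove such a layer. Conversely, take a valid list, and let $v_j$ be its first member in $T$. Then $T\subseteq\{v_j,\dots,v_{aB}\}$, so submodularity gives $\Delta(v_j,T)\ge R_{v_j}$. ∎

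*Definition:* Fix $p_1,\dots,p_a$ and $\mathbf x\in\mathbb R_+^a$. A layered scheme is *$\varepsilon$-universal* if each user $i$ has rate at least $x_i/(1+\varepsilon)$ and the scheme is decodable on every $W$ with $\mathbf x\in\mathcal B(f_W,E)$. We denote by $B^*(a,\varepsilon)$ the least $B$ for which such a scheme exists for all $p_1,\dots,p_a$ and all $\mathbf x$.

The decoding order may depend on $W$. The layers and their rates may not.

## III. A Universal Scheme Based on Random Delays

Fix $\varepsilon>0$ and an auxiliary parameter $\eta>0$. Set

$$
\varepsilon_1=\frac{\varepsilon}{1+\eta},\qquad
\gamma=\ln(1+\varepsilon_1),\qquad
\kappa=\frac{a(1+\varepsilon)}{\eta},\qquad
L=\frac{\ln(1+\kappa)}{\gamma},
$$

and let $B$ be any integer with

$$
B\ge\frac{\ln(1+\kappa)}{h(\varepsilon_1)}. \tag{3}
$$

The delays take values in $[0,L]$ and have the continuous distribution function

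$$
\Phi(y)=\frac{e^{\gamma y}-1}{\kappa},\qquad 0\le y\le L. \tag{4}
$$

**Algorithm I** (transmitters)

1. Let $Q$ consist of a time $t$ uniform on $[0,B+L]$, delays $d_1,\dots,d_a$ with law $\Phi$, and filler symbols $\tilde X_i\sim p_i$. All of these are independent.
2. Let the layers $U_{i,m}\sim p_i$ be independent of one another and of $Q$. Set $R_{i,m}=x_i/((1+\varepsilon)B)$.
3. Put $m_i=\lceil t-d_i\rceil$. User $i$ sends $X_i=U_{i,m_i}$ if $1\le m_i\le B$, and $X_i=\tilde X_i$ otherwise.

When the channel uses are sorted by $t$, this scheme is an interleaver. Codeword $m$ nominally occupies the interval $(m-1,m]$, and each of its symbols is delayed at random. The inputs keep the distributions $p_i$. The interleaver does not depend on the channel, on the $p_i$, or on $\mathbf x$.

**Algorithm II** (receiver)

1. Set $T=V$.
2. For each user with a layer in $T$, take its layer of smallest index in $T$. Among these candidates, decode a layer $v$ with $\Delta(v,T)\ge R_v$.
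3. Remove $v$ from $T$. If $T\ne\emptyset$, return to Step 2.

The law (4) is chosen for the following property.

**Lemma 2.** *Let $g:\mathbb R\to[0,M]$ be nonincreasing, and let $d$ have law $\Phi$. For every $u\ge0$,*

$$
\mathbb E\,g(d+u)\ge e^{-\gamma u}\,\mathbb E\,g(d)-(1-e^{-\gamma u})\frac M\kappa .
$$

*Proof.* On the whole real line, $\ln(1+\kappa\Phi(y))$ is $\gamma$-Lipschitz. Hence

$$
\Phi(y-u)\ge e^{-\gamma u}\Phi(y)-\frac{1-e^{-\gamma u}}{\kappa}, \tag{5}
$$

and this also holds for $y=\pm\infty$. For each $\lambda\in[0,M]$, the set $\{g>\lambda\}$ is a left half-line with an endpoint $y_\lambda\in[-\infty,\infty]$. Therefore

$$
\mathbb E\,g(d+u)=\int_0^M\Phi(y_\lambda-u)\,d\lambda .
$$

Integrating (5) proves the lemma. ∎

**Theorem 1.** *Assume (3). For all input distributions, all $\mathbf x$, and every channel $W$ with $\mathbf x\in\mathcal B(f_W,E)$, Step 2 of Algorithm II always finds a layer. Thus Algorithm I is $\varepsilon$-universal, and for every $\eta>0$,*

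$$
B^*(a,\varepsilon)\le
\left\lceil\frac{\ln\big(1+a(1+\varepsilon)/\eta\big)}{h\big(\varepsilon/(1+\eta)\big)}\right\rceil. \tag{6}
$$

*Proof.* Write $f=f_W$, and fix a nonempty $T\subseteq V$. We show that the available rates of the candidates add up to at least their code rates.

**Step 1.** *The rate of one candidate.* Let $T_t=\{i:(i,m_i)\in T\}$ be the set of users that send an undecoded symbol at time $t$. The other inputs are determined by $Q$ and $U_{V-T}$. Given $t$ and the delays, all inputs are independent with laws $p_i$. Hence

$$
F(T)=\frac1{B+L}\int_0^{B+L}\mathbb E\,f(T_t)\,dt, \tag{7}
$$

where the expectation is over the delays.

Let $S$ be the set of users with a layer in $T$. For $i\in S$, let $v_i=(i,\ell_i)$ be its candidate, and put $\tau_i=\ell_i-1+d_i$. Layer $v_i$ is sent exactly when $t\in(\tau_i,\tau_i+1]$, an interval contained in $[0,B+L]$. Since $\ell_j$ is the smallest undecoded index of user $j$,

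$$
T_t\subseteq\{j\in S:\tau_j<t\}.
$$

Define

$$
g_i(t)=f\big(i\ \big|\ \{j\in S-\{i\}:\tau_j<t\}\big).
$$

This function is nonincreasing, takes values in $[0,f(\{i\})]$, and does not depend on $d_i$. By (7) and submodularity,

$$
(B+L)\,\Delta(v_i,T)\ge\int_0^1\mathbb E\,g_i(\tau_i+u)\,du .
$$

Condition on the delays of the other users and apply Lemma 2. With $c=\int_0^1e^{-\gamma u}du$, we obtain

$$
(B+L)\,\Delta(v_i,T)\ge c\,\mathbb E\,g_i(\tau_i)-\frac{1-c}{\kappa}f(\{i\}). \tag{8}
$$

**Step 2.** *Summing over the candidates.* The times $\tau_i$ are almost surely distinct. The numbers $g_i(\tau_i)$ then form a corner point of $f$ restricted to $S$, so their sum is $f(S)$. Also, $\sum_{i\in S}f(\{i\})\le af(S)$. Summing (8) gives

$$
\sum_{i\in S}\Delta(v_i,T)\ge
\frac{c}{B+L}\left(1-\frac{1-c}{c}\cdot\frac a\kappa\right)f(S). \tag{9}
$$

**Step 3.** *The parameters.* We have $c=\varepsilon_1/((1+\varepsilon_1)\gamma)$. Since $\gamma\le\varepsilon_1$, this gives $(1-c)/c\le\varepsilon_1$. The bracket in (9) is therefore at least

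$$
1-\frac{\eta\varepsilon_1}{1+\varepsilon}=\frac{1+\varepsilon_1}{1+\varepsilon}.
$$

Since $h(\varepsilon_1)=\varepsilon_1-\gamma$, condition (3) gives $B+L\le B\varepsilon_1/\gamma$. Thus

$$
\frac{c}{B+L}\ge\frac1{(1+\varepsilon_1)B}.
$$

Substituting both bounds in (9),

$$
\sum_{i\in S}\Delta(v_i,T)\ge\frac{f(S)}{(1+\varepsilon)B}
\ge\frac{\mathbf x(S)}{(1+\varepsilon)B}=\sum_{i\in S}R_{v_i}.
$$

At least one candidate therefore satisfies $\Delta(v_i,T)\ge R_{v_i}$. ∎

**Remark (fairness):** For any family $\mathcal W$ of channels, the max-min rate over the intersection of their polymatroids is

$$
\delta=\inf_{W\in\mathcal W}\ \min_{S\ne\emptyset}\frac{f_W(S)}{|S|}.
$$

Theorem 1 gives every user the rate $\delta/(1+\varepsilon)$ on every member of $\mathcal W$. The number of codewords does not depend on the size of the family.

**Remark (slow fading):** Suppose that $W$ is drawn once at random and revealed only to the receiver. At any rates strictly below $\mathbf x/(1+\varepsilon)$, the random-coding error probability tends to zero for each $W$ whose polymatroid contains $\mathbf x$. By dominated convergence, the limiting average error probability is at most $\Pr\{\mathbf x\notin\mathcal B(f_W,E)\}$. This is the outage probability of joint decoding at $\mathbf x$.

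## IV. Optimal Number of Codewords

We now show that no layered scheme can do asymptotically better. In this section the scheme is arbitrary. It may use superposition, unequal layer rates, and input distributions other than $p_i$.

### A. A Family of Channels with a Common Fair Point

Let the inputs be binary, and let each $p_i$ be uniform. For $\mathbf q\in[0,1]^a$, define the memoryless channel $W_{\mathbf q}$ by

$$
Y=\big(A_1,\dots,A_a,\ A_1X_1\oplus\dots\oplus A_aX_a\big),
$$

where the $A_i\in\{0,1\}$ are independent and $\Pr\{A_i=1\}=q_i$. Thus user $i$ is heard with probability $q_i$.

For an integer $1\le k<a$, let $\mathcal Q_k$ be the set of vectors $\mathbf q$ with

$$
q_i=1\quad(i\le k),\qquad \frac1{k+1}\le q_i\le1\quad(i>k).
$$

We write $F_{\mathbf q}$ and $\Delta_{\mathbf q}$ for the quantities of Section II-B on $W_{\mathbf q}$.

**Lemma 3.**

*(I) For every $\mathbf q\in\mathcal Q_k$, the vector $(1/a,\dots,1/a)$ lies on the sum-capacity facet of $W_{\mathbf q}$.*

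*(II) For every layered scheme, $F_{\mathbf q}(V)\le1$, and $F_{\mathbf q}(T)$ is affine in each $q_i$ separately. If $v\in T$ is a layer of user $i$, then $\Delta_{\mathbf q}(v,T)$ is proportional to $q_i$ when the other coordinates are fixed.*

*Proof.* **Part (I):** The rank function is $f(S)=1-\prod_{i\in S}(1-q_i)$. It equals $1$ if $S$ contains one of the first $k$ users. Otherwise $|S|\le a-k$, and Bernoulli's inequality gives

$$
f(S)\ge1-\Big(1+\frac1k\Big)^{-|S|}\ge\frac{|S|}{k+|S|}\ge\frac{|S|}{a}.
$$

**Part (II):** The vector $A$ is part of the output and is independent of $(Q,U_V)$. Hence

$$
F_{\mathbf q}(T)=\sum_{\alpha\in\{0,1\}^a}\Pr\{A=\alpha\}\;
I\Big(U_T;\ \bigoplus_j\alpha_jX_j\ \Big|\ U_{V-T},Q\Big).
$$

Each mutual information here is at most one and does not depend on $\mathbf q$. This proves the first two claims.

By (2), $\Delta_{\mathbf q}(v,T)$ has the same expansion with $U_v$ in place of $U_T$. If $\alpha_i=0$, the modulo-two sum is a function of $Q$ and the layers of the other users. Given $Q$, the layer $U_v$ is independent of those layers together with $U_{V-T}$, so the term vanishes. Every remaining term contains the factor $q_i$. ∎

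### B. A Random Walk over the Channels

Consider a scheme that is decodable on all $W_{\mathbf q}$ with $\mathbf q\in\mathcal Q_k$. By Lemma 1, decoding can continue from any set $T$, even if the channel is changed along the way. We change it by fair bets, which preserve $F_{\mathbf q}(T)$ on average. Whenever possible, a layer is removed only after a bet has raised its available rate.

Fix $z,y,s>0$, and define $\theta\in(0,1)$ by

$$
\theta(1+z)+(1-\theta)e^{-s}=1. \tag{10}
$$

Give each user $i>k$ its own infinite sequence of independent coins, each showing heads with probability $\theta$. Call user $i$ *live* if $i>k$ and both $(1+z)q_i$ and $e^{-s}q_i$ lie in $[1/(k+1),1]$. The following procedure is used only in the proof.

**Algorithm III**

1. Set $T=V$ and $G=0$. Set $q_i=1$ for $i\le k$, and $q_i=q_0:=e^{-y}/(1+z)$ for $i>k$.
2. By a fixed rule, choose $v\in T$ with $\Delta_{\mathbf q}(v,T)\ge R_v$. Let $i$ be its user.
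3. If $i$ is not live, remove $v$ from $T$ and add $R_v$ to $G$. Otherwise, toss the next coin of user $i$.
   - On heads, multiply $q_i$ by $1+z$, remove $v$ from $T$, and add $(1+z)R_v$ to $G$.
   - On tails, multiply $q_i$ by $e^{-s}$ and leave $T$ unchanged.
4. If $T\ne\emptyset$, return to Step 2.

**Theorem 2.** *Suppose that a layered scheme with $B$ codewords per user is decodable on $W_{\mathbf q}$ for all $\mathbf q\in\mathcal Q_k$, and gives each user a rate of at least $1/((1+\varepsilon)a)$. If $z,y>0$ satisfy*

$$
B\,h(z)+2y+2\ln(1+z)<\ln(k+1), \tag{11}
$$

*then*

$$
\varepsilon\ge z\left(1-\frac ka\right)\left(1-\frac{Bz^2}{y^2}\right). \tag{12}
$$

*Proof.* By (11), the initial $\mathbf q$ belongs to $\mathcal Q_k$. Only live coordinates move, so $\mathbf q$ stays in $\mathcal Q_k$. Lemma 1 therefore guarantees a choice in Step 2 of the algorithm.

Each user obtains at most $B$ heads, and each tail lowers $\ln q_i$ by $s$ within a bounded interval. The algorithm thus stops after a bounded number of steps.

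**Step 1.** *An upper bound on $\mathbb E\,G$.* We claim that $F_{\mathbf q}(T)+G$ is a supermartingale. If $i$ is not live, it changes by $R_v-\Delta_{\mathbf q}(v,T)\le0$.

If $i$ is live, let $\mathbf q^+$ and $\mathbf q^-$ be the vectors after heads and tails. By Lemma 3,

$$
\Delta_{\mathbf q^+}(v,T)=(1+z)\Delta_{\mathbf q}(v,T)\ge(1+z)R_v .
$$

Consequently,

$$
\begin{aligned}
&\theta\big[F_{\mathbf q^+}(T-\{v\})+(1+z)R_v\big]+(1-\theta)F_{\mathbf q^-}(T)\\
&\qquad\le\theta F_{\mathbf q^+}(T)+(1-\theta)F_{\mathbf q^-}(T)=F_{\mathbf q}(T).
\end{aligned}
$$

The equality holds by (10), because $F_{\mathbf q}(T)$ is affine in $q_i$. This proves the claim.

The supermartingale starts at a value of at most one, and at the end $T=\emptyset$. The final value of $G$ therefore satisfies

$$
\mathbb E\,G\le1. \tag{13}
$$

**Step 2.** *The probability that a user stays live.* Fix $i>k$. Let $D_j$ be $s$ times the number of tails between the $(j-1)$th and $j$th heads in its coin sequence. The $D_j$ are independent and identically distributed. By (10), their mean and variance are

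$$
\mu_s=s\,\frac{1-\theta}{\theta}=\frac{sz}{1-e^{-s}},
\qquad
\sigma_s^2=\frac{\mu_s^2}{1-\theta}.
$$

As $s\to0$, we have $\mu_s\to z$ and $\sigma_s^2\to z^2$. Put $h_s=\mu_s-\ln(1+z)$. Then $h_s>0$ and $h_s\to h(z)$. By (11), for all small $s$,

$$
Bh_s+2y+2\ln(1+z)+s\le\ln(k+1). \tag{14}
$$

Let $Z_n=\sum_{j\le n}\big(D_j-\ln(1+z)\big)$, with $Z_0=0$. Let $\mathcal E_i$ be the event that $|Z_n-nh_s|\le y$ for all $n\le B$. Kolmogorov's maximal inequality gives

$$
\Pr(\mathcal E_i)\ge1-\frac{B\sigma_s^2}{y^2}.
$$

After $n<B$ heads and before the next head, $\ln(q_i/q_0)$ lies between $-Z_{n+1}-\ln(1+z)$ and $-Z_n$. This holds however the tosses of the different users are interleaved. On $\mathcal E_i$, it follows that

$$
-Bh_s-2y-2\ln(1+z)\le\ln q_i\le-\ln(1+z).
$$

By (14), user $i$ is then live until its last layer is removed. So on $\mathcal E_i$, each of its layers contributes $(1+z)R_v$ to $G$.

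**Step 3.** *A lower bound on $\mathbb E\,G$.* Every layer contributes at least $R_v$, and every user has rate at least $1/((1+\varepsilon)a)$. Hence

$$
\mathbb E\,G\ge\frac{a+z\sum_{i>k}\Pr(\mathcal E_i)}{(1+\varepsilon)a}
\ge\frac{1+z(1-k/a)(1-B\sigma_s^2/y^2)}{1+\varepsilon}.
$$

Combining this with (13) and letting $s\to0$ proves (12). ∎

**Remark (Gaussian channels):** Replace the modulo-two sum by $\sum_iA_iX_i+N$, with complex Gaussian noise of unit variance and an average power limit $P$ per user. With Gaussian inputs, the common rate $a^{-1}\log_2(1+P)$ is feasible for every $\mathbf q\in\mathcal Q_k$. Lemma 3(II) remains true, except that now $F_{\mathbf q}(V)\le\log_2(1+aP)$.

Thus, for a scheme carrying the fraction $1/(1+\varepsilon)$ of this rate, (12) holds with $\varepsilon$ replaced by

$$
(1+\varepsilon)\frac{\log_2(1+aP)}{\log_2(1+P)}-1 .
$$

For fixed $a$, this tends to $\varepsilon$ as $P\to\infty$. The same obstruction is therefore present in Gaussian channels with on-off fading at high signal-to-noise ratio.

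### C. The Trade-off between Rate and Number of Codewords

We can now combine the two bounds.

**Theorem 3.**

*(I) For all $a\ge2$ and $0<\varepsilon\le1$,*

$$
\frac{\ln a}{1000\,\varepsilon^2}\le B^*(a,\varepsilon)\le
\left\lceil\frac{12\ln(1+2a)}{\varepsilon^2}\right\rceil .
$$

*(II) Fix $\varepsilon_0>0$. As $a\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$,*

$$
B^*(a,\varepsilon)=(1+o(1))\,\frac{\ln a}{\varepsilon-\ln(1+\varepsilon)} .
$$

*Both lower bounds already hold for uniform binary $p_i$ and $\mathbf x=(1/a,\dots,1/a)$.*

*Proof.* For the lower bounds, take an $\varepsilon$-universal scheme for these $p_i$ and $\mathbf x$, with $B$ codewords per user. By Lemma 3(I), Theorem 2 applies to it for every $1\le k<a$.

**Part (I):** For the upper bound, set $\eta=1$ in (6). Inequality (1) gives $h(\varepsilon/2)\ge\varepsilon^2/12$, and $a(1+\varepsilon)\le2a$.

For the lower bound, take $k=\lfloor a/2\rfloor$ and put $\Lambda=\ln(k+1)$. Then $\Lambda\ge\ln2$. Since $k+1\ge(a+1)/2\ge\sqrt a$, also $\Lambda\ge\frac12\ln a$. Choose

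$$
z=\frac18\sqrt{\frac\Lambda B},\qquad y=\frac\Lambda3 .
$$

The left side of (11) is at most

$$
\frac\Lambda{128}+\frac{2\Lambda}3+\frac{\sqrt\Lambda}4
\le\Lambda\left(\frac1{128}+\frac23+\frac1{4\sqrt{\ln2}}\right)<\Lambda .
$$

Moreover, $Bz^2/y^2=9/(64\Lambda)<1/4$ and $1-k/a\ge1/2$. Theorem 2 gives $\varepsilon\ge3z/8$. Therefore

$$
B\ge\frac{9\Lambda}{4096\,\varepsilon^2}\ge\frac{\ln a}{1000\,\varepsilon^2}.
$$

**Part (II):** Fix $0<\eta<1/2$. By (6) and (1),

$$
B^*(a,\varepsilon)\le1+(1+\eta)^2\,\frac{\ln\big(1+a(1+\varepsilon_0)/\eta\big)}{h(\varepsilon)} .
$$

Since $h(\varepsilon)\le h(\varepsilon_0)$, it follows that, uniformly in $\varepsilon$,

$$
\frac{B^*(a,\varepsilon)\,h(\varepsilon)}{\ln a}\le(1+\eta)^2+o(1). \tag{15}
$$

For the lower bound, choose

$$
k=\lceil\eta a\rceil,\qquad z=(1+2\eta)\varepsilon,\qquad y=\frac\eta3\ln a .
$$

Suppose that $Bh(z)\le(1-\eta)\ln a$. The left side of (11) is then at most $(1-\eta/3)\ln a+2\ln(1+2\varepsilon_0)$, while the right side is at least $\ln a+\ln\eta$. So (11) holds for large $a$. By (1),

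$$
\frac{Bz^2}{y^2}\le\frac{2(1+z)Bh(z)}{y^2}\le\frac{18(1+2\varepsilon_0)}{\eta^2\ln a}.
$$

Dividing (12) by $\varepsilon$ now gives

$$
1\ge(1+2\eta)(1-\eta)-o(1).
$$

Since $(1+2\eta)(1-\eta)>1$, this is false once $a$ exceeds a threshold that depends only on $\eta$ and $\varepsilon_0$. For such $a$, we conclude from (1) that

$$
B^*(a,\varepsilon)>\frac{(1-\eta)\ln a}{h((1+2\eta)\varepsilon)}
\ge\frac{1-\eta}{(1+2\eta)^2}\cdot\frac{\ln a}{h(\varepsilon)} . \tag{16}
$$

Letting $\eta\to0$ in (15) and (16) completes the proof. ∎

## V. Conclusion

Successive decoding can approach any point of a multiaccess polymatroid, including the fairest one, without tuning the splitting to the channel. Random symbol delays and a greedy decoding order are sufficient. Within the class of layered schemes, attaining the fraction $1/(1+\varepsilon)$ of the rates takes $\Theta(\varepsilon^{-2}\ln a)$ codewords per user in the worst case, for $a\ge2$ and $0<\varepsilon\le1$. For many users and bounded $\varepsilon$, the number is asymptotic to $\ln a/(\varepsilon-\ln(1+\varepsilon))$. Superposition and unequal layer rates do not improve this leading term.

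Two questions remain open. For a fixed number of users, the constant in front of $\varepsilon^{-2}$ is not determined. Also, a narrower class of channels, such as scalar Gaussian channels with constant gains, may require fewer codewords.
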